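# A Marketplace for Encoded Data: A Geometric Shapley Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revenue division in data marketplaces has been designed to withstand sellers who copy their features. We ask what happens when a seller *encodes* a feature instead, listing shares that reveal it only in combination. Encoding defeats the similarity penalty of Agarwal, Dahleh and Sarkar, and it defeats every semivalue. The Shapley value is the arithmetic mean, over all sampling rates, of a seller's expected marginal contribution to a random sample of the market. We show that the remedy is to take the geometric mean. We prove that: (i) the resulting rule never overspends and is exactly robust to encoding in every monotone market, without any similarity metric or identity check; (ii) it is the only continuous robust rule satisfying two fairness conditions common to all semivalues; (iii) for every tolerated gain factor, an explicit extension gives each seller the best possible payment guarantee; (iv) for any fixed accuracy, an approximately robust version needs $O(M^2)$ model evaluations for $M$ sellers.

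## 1 Introduction

**Why Look Beyond Replication?** In the marketplace of Agarwal, Dahleh and Sarkar [1], sellers list features, a buyer pays for prediction accuracy, and the revenue is divided by the Shapley value. Those authors observe that a seller can profit by listing one feature several times. Their rule, SHAPLEY-ROBUST, discounts each Shapley value exponentially in the feature's total similarity to the other listings. In their analysis, the only choice a seller makes is the number of copies.

**What Else Can a Seller Do?** The owner of a feature $X$ can draw noise $W$ and list $X+W$ and $W$. Neither listing resembles $X$, yet linear regression recovers $X$ from the pair. With secret sharing, the owner can choose exactly which sets of listings reveal $X$. This requires no knowledge of the buyer's task. We therefore ask: *how should revenue be divided when sellers can encode their features?*

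### 1.1 Overview of Contributions

**A Model of Encoding.** In Sections 2 and 3, we define encodings and robustness to them. For a Bayes-optimal learner, encodings are exactly the lossless manipulations whose effect can be predicted from the values of the original coalitions (Proposition 5.1).

**A Unique Solution. Optimal Payments.** Let $g_m(t)$ be the expected marginal contribution of listing $m$ when each other listing is present with probability $t$. Under the same fairness conditions, requiring balance forces the left-hand rule below, and requiring robustness and continuity forces the right-hand one (Theorem 5.3):

$$\mathrm{Sh}_m=\int_0^1 g_m(t)\,dt,\qquad\qquad \psi^{\mathrm{geo}}_m=\exp\int_0^1\ln g_m(t)\,dt .$$

Under the second rule, each additional copy of a feature divides the payment per copy by exactly $e$. An exponential penalty of the kind proposed in [1] thus follows from the axioms. We also determine the exact trade-off between a seller's guaranteed payment and the gain available from encoding (Theorem 5.4).

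**An Algorithm. Limits.** We give a sampling algorithm with the same quadratic dependence on $M$ as in [1] (Theorem 5.5). We also show that some restriction on sellers' strategies is necessary. Under mild conditions, resisting arbitrary splits takes exponentially many evaluations (Proposition 5.3).

### 1.2 Motivating Example from Linear Regression

Suppose $M$ stores list the same unit vector $X$, the buyer's target is $Y=X$, and the gain is the $R^2$ of least squares. With exact Shapley values, absolute cosine similarity $\mathcal{SM}$, and the parameter $\lambda=\ln2$ of [1, Theorem 5.4], SHAPLEY-ROBUST pays

$$\mathrm{Sh}_m\cdot 2^{-\sum_{j\neq m}\mathcal{SM}(X_m,X_j)}=\frac{1}{M\,2^{M-1}} .$$

Now one store takes a unit vector $W\perp X$ and lists $X+\sigma W$ and $\sigma W$. As $\sigma\to\infty$, these listings have similarity $1$ to each other and $0$ to the rest. Their Shapley values sum to the probability that they come first and second in a random order, which is $2/(M(M+1))$. The store receives $1/(M(M+1))$, which is $2^{M-1}/(M+1)$ times its honest payment. For $M=20$ this factor is about $25{,}000$.

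A Bayes-optimal learner allows a stronger attack. The store lists $K$ Shamir shares [16], any three of which reveal $X$. Once centered, they are uncorrelated with each other and with $X$, so at the population level there is no penalty. The store's fraction of the revenue is the probability that the first three listings in a random order are shares. This tends to $1$ as $K\to\infty$.

Neither attack contradicts the theorem of [1], which concerns exact copies.

### 1.3 Literature Review

**Replication in Data Markets.** Han et al. [10] characterize the semivalues that resist replication in submodular games. These include the Banzhaf and leave-one-out values. Encoding takes a market out of the submodular class, and both values then admit unbounded gains (Section 5.1). Ohrimenko et al. [14] and Falconer et al. [7] obtain replication robustness by changing the underlying game. Burnat and Davidson [4] apply semivalues to clusters formed from similarity or provenance evidence. Their exact guarantee requires that the manipulation leave the clusters and their representatives unchanged. Our rule keeps the original game, covers all monotone markets, and needs no evidence linking the shares.

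**False Names in Cooperative Games.** Splitting a player is a well-studied manipulation [2, 12, 17]. The closest work is by Mazorra and Della Penna [13], who treat copies and all-or-nothing splits, two special encodings. They show that a symmetric robust rule distributes at most an $M/2^{M-1}$ fraction of the value in the worst game, and they give a no-deficit rule that is approximately optimal in this sense. That benchmark is governed by the worst game on $M$ players. We determine the optimal guarantee separately for every function $g_m$, against all encodings.

**Tools.** The formula $\mathrm{Sh}_m=\int g_m$ and the calculus of compound games come from Owen [15]. The representation of semivalues is due to Dubey, Neyman and Weber [6]. Our fairness condition strengthens Young's monotonicity axiom [18]. We also use permutation sampling [1, 5], the secret-sharing construction of [3], and the hidden-partition method of Feige, Mirrokni and Vondrák [8]. To our knowledge, the geometric rule, its characterization and the trade-off are new.

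## 2 The Model - Markets and Encodings

### 2.1 Marketplace

A *market* is a finite set $N$ of $M$ listings with a nondecreasing function $v:2^N\to\mathbb R_+$ satisfying $v(\emptyset)=0$. In the setting of [1], $v(S)$ is the buyer's value per unit of accuracy times the accuracy gained from the features in $S$. Write $\Delta_m(S)=v(S\cup m)-v(S)$.

A *rule* $\psi$ sees only $v$ and assigns each listing a number $\psi_m(v)\ge0$. The listing receives the fraction $\psi_m(v)/v(N)$ of the revenue. As in the revenue-division analysis of [1], the revenue itself is held fixed.

**Definition 2.1 (Profile).** The profile of listing $m$ is the polynomial

$$g^v_m(t)=\sum_{S\subseteq N\setminus m}t^{|S|}(1-t)^{M-1-|S|}\Delta_m(S)=\sum_{s=0}^{M-1}z_m(s)\,b_s(t),\qquad t\in[0,1].$$

Here $z_m(s)$ is the average of $\Delta_m(S)$ over sets of size $s$, and $b_s(t)=\binom{M-1}{s}t^s(1-t)^{M-1-s}$.

Integrals without limits are over $[0,1]$. Since $\int b_s=1/M$, the Shapley value is $\mathrm{Sh}_m(v)=\int g^v_m$. A *semivalue* is a rule $\int g^v_m\,d\xi$ for a fixed probability measure $\xi$ [6]. The Banzhaf value is $g^v_m(1/2)$, and the leave-one-out value is $g^v_m(1)$.

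### 2.2 Sellers

**Definition 2.2 (Encoding).** An encoding is a finite set $B$ of new listings, called *shares*, with a nondecreasing function $h:2^B\to[0,1]$ such that $h(\emptyset)=0$ and $h(B)=1$. Encoding listing $m$ produces the market $v[m\leftarrow h]$ on $(N\setminus m)\cup B$ given by

$$v[m\leftarrow h](S\cup T)=(1-h(T))\,v(S)+h(T)\,v(S\cup m),\qquad S\subseteq N\setminus m,\ T\subseteq B .$$

One may read $h(T)$ as the fraction of the feature's entries that the shares in $T$ reveal. The value of the whole market is unchanged. Note that $h$ is itself a market on $B$.

**Example 2.1.** Replication is $h(T)=\mathbf 1\{T\ne\emptyset\}$. Threshold secret sharing is $h(T)=\mathbf 1\{|T|\ge r\}$. If the shares are randomly masked copies, then $h(T)$ is the probability that a given entry is visible in at least one member of $T$.

## 3 Desirable Properties of Revenue Division

**Property 3.1 (Budget Feasible).** In every market, $\sum_m\psi_m(v)\le v(N)$.

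A rule is *balanced* if equality always holds. It is *symmetric* if interchangeable listings are paid equally. A symmetric balanced rule cannot resist even replication [1, Proposition 5.1].

**Property 3.2 (Fair).**

1. **Sole seller:** if $N=\{m\}$, then $\psi_m(v)=v(N)$.
2. **Monotonicity:** for any listings $m,j$ in any markets $v,w$, if $g^v_m\ge g^w_j$ on $[0,1]$, then $\psi_m(v)\ge\psi_j(w)$.

Condition 2 says that when all semivalues agree on a comparison, the rule agrees too. Every semivalue is fair, and every fair rule is symmetric.

**Property 3.3 (Robust to Encoding).** For $\Lambda\ge1$, a rule is $\Lambda$-robust if for all $v$, $m$ and $(B,h)$,

$$\sum_{j\in B}\psi_j(v[m\leftarrow h])\le\Lambda\,\psi_m(v).$$

It is *robust* if it is $1$-robust.

The inequality also applies to markets in which other sellers have already encoded. Under a robust rule, listing the plain feature is therefore a dominant strategy among encodings.

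**Property 3.4 (Efficient).** The rule evaluates $v$ on a number of sets polynomial in $M$.

## 4 Construction of the Rules

### 4.1 Payment-Division Functions

For continuous $g\ge0$ on $[0,1]$ and $0<k<\infty$, define the power means

$$P_k(g)=\Big(\int g^{1/k}\Big)^k,\qquad P_0(g)=\max g,\qquad P_\infty(g)=\exp\int\ln g ,$$

with $\exp(-\infty)=0$. They are nonincreasing in $k$, and $P_1(g^v_m)$ is the Shapley value. We study three rules:

$$\psi^{\mathrm{geo}}_m=P_\infty(g^v_m),\qquad \psi^{\Lambda}_m=\inf_{r\in\{1,2,\dots\}}\Lambda^{r-1}P_r(g^v_m),\qquad \psi^{\mathrm{fin}}_m=P_{M-1}(g^v_m).$$

The first is the *geometric Shapley value*. The second equals it when $\Lambda=1$ and tends to the Shapley value as $\Lambda\to\infty$. The third also uses the number of listings, and thereby gives up Condition 2 of Property 3.2.

**Example 4.1 (Copies).** If a seller lists $c$ additional copies, each of the $c+1$ listings has profile $(1-t)^cg^v_m(t)$. Since $\int\ln(1-t)\,dt=-1$, each receives $e^{-c}\psi^{\mathrm{geo}}_m(v)$.

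With $M$ identical features of value $1$, the rule $\psi^{\mathrm{fin}}$ pays each $2^{-(M-1)}$, which is $M$ times the SHAPLEY-ROBUST payment. No symmetric, budget feasible, robust rule pays more, because each added copy must at least halve the payment per listing (cf. [13]).

**Example 4.2 (Noisy sensors).** Let $Y$ be standard normal. Let $X_m$ be $Y$ plus independent normal noise of variance $M/a$, and let $v$ be explained variance. Then $v(S)=a|S|/(a|S|+M)$, and $Mg^v_m(t)\to a/(1+at)^2$ uniformly as $M\to\infty$. Any two features have cosine similarity $a/(a+M)$. The limiting fractions of revenue distributed are as follows.

| Rule | General $a$ | $a=1$ | $a=10$ |
|---|---|---|---|
| SHAPLEY-ROBUST | $2^{-a}$ | 50% | 0.1% |
| Geometric Shapley | $e^2(1+a)^{-1-2/a}$ | 92% | 42% |

### 4.2 Sampling Approximation

The following algorithm uses the same samples as Monte Carlo estimation of the Shapley value. It differs in keeping track of the position at which each marginal contribution was observed.

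> **Algorithm 1: SHAPLEY-POWER$(v,k,R)$**
>
> 1. Draw $R$ independent uniform orderings of $N$ and evaluate $v$ on every prefix. Let $S_{i,m}$ be the set of predecessors of $m$ in ordering $i$.
> 2. For each $m$, set $\hat g_m(t)=\frac MR\sum_{i=1}^R\Delta_m(S_{i,m})\,b_{|S_{i,m}|}(t)$.
> 3. Output $\hat\psi_m=P_k(\hat g_m)$.

Step 3 consists of one-dimensional integrals of explicit functions. It needs no further evaluation of $v$, and we treat it as exact.

## 5 Main Results

### 5.1 Robustness to Encoding

**Theorem 5.1.** *For every real $k\ge1$, every market $v$ and every listing $m$,*

$$\sup_{(B,h)}\ \sum_{j\in B}P_k\big(g_j^{v[m\leftarrow h]}\big)=P_{k-1}(g^v_m).$$

Optimal encoding lowers the index by exactly one. For example, under the Shapley value a seller can obtain anything short of $\max_t g^v_m(t)$. The three rules of Section 4.1 are three ways to offset this step: take the index to infinity, charge a factor $\Lambda$ per step, or raise the index whenever a listing is added.

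**Theorem 5.2.** *The rules $\psi^{\mathrm{geo}}$ and $\psi^{\mathrm{fin}}$ are robust, and $\psi^\Lambda$ is $\Lambda$-robust. All three are symmetric and budget feasible, and $\psi^{\mathrm{geo}}$ and $\psi^\Lambda$ are fair. All three pay a positive amount to any listing with some positive marginal contribution. They pay exactly $c$ to a listing whose marginal contribution is always $c$.*

In particular, additive markets are paid in full. Both theorems are proved in Appendix B.

For comparison, a $K$-out-of-$K$ sharing multiplies the leave-one-out payment by $K$. A majority sharing multiplies the Banzhaf payment by $(1+o(1))\sqrt{2K/\pi}$. Both facts follow from Lemma A.2.

### 5.2 Uniqueness

Call a rule *continuous* if it is continuous in $v$ for each fixed $N$.

**Theorem 5.3.**

1. *The Shapley value is the only fair and balanced rule.*
2. *If $\psi$ is fair and robust, then $\psi_m(v)\le\psi_m^{\mathrm{geo}}(v)$ for all $v$ and $m$. Equality holds whenever $\Delta_m(\emptyset)>0$ and $\Delta_m(N\setminus m)>0$.*
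3. *The geometric Shapley value is the only fair, robust and continuous rule.*

Part 1 is a simple variant of Young's theorem [18], included for contrast. Parts 2 and 3 do not assume budget feasibility, which comes out as a consequence. The proof is in Appendix C.

The geometric rule is not additive: the profiles $t$ and $1-t$ each earn $1/e$, while their sum earns $1$. Hence no semivalue is robust.

**Remark 5.1.** Continuity cannot be dropped from Part 3. The rule that pays $\psi^{\mathrm{geo}}_m$ when $g^v_m(0)g^v_m(1)>0$, and zero otherwise, is also fair and robust.

### 5.3 Optimal Payments

Agarwal et al. ask which replication-robust rule stays closest to balance. For encoding, we answer the corresponding question seller by seller and at every tolerance $\Lambda$. Write $\Psi_\Lambda(g)=\inf_{r\in\{1,2,\dots\}}\Lambda^{r-1}P_r(g)$.

**Theorem 5.4.** *Let $\psi$ be symmetric, budget feasible and $\Lambda$-robust. For every continuous $G:[0,1]\to(0,\infty)$ and every $\epsilon>0$, there are a market $w$ and a listing $j$ with*

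$$G\le g^w_j\le e^\epsilon G\qquad\text{and}\qquad\psi_j(w)\le e^\epsilon\,\Psi_\Lambda(G).$$

*If $\psi$ is also fair, then $\psi_m(v)\le\psi^\Lambda_m(v)$ for every listing in every market.*

The first statement allows rules that use all of $v$ in any way. None can offer a guarantee, continuous in the seller's profile, that improves on $\Psi_\Lambda$. The second says that $\psi^\Lambda$ is the greatest fair, budget feasible, $\Lambda$-robust rule, so it also distributes the most revenue among such rules. The proof is in Appendix C.

**Remark 5.2.** Lemma A.1(c) gives $P_r/P_1\ge(P_2/P_1)^{r-1}$ for any nonzero profile. Thus $\psi^\Lambda$ pays the full Shapley value exactly when $\Lambda P_2\ge P_1$. In Example 4.2 with $a=1$, we have $P_2/P_1\to2\ln^2 2>0.96$. A tolerance of $\Lambda=1.05$ therefore restores exact balance there for large $M$.

### 5.4 Efficiency

**Theorem 5.5.** *Fix $\epsilon,\beta\in(0,1)$. In each market, run Algorithm 1 with $k=\lceil1/\epsilon\rceil+1$ and $R=\lceil M(k/\epsilon)^k/\beta\rceil$. It makes at most $MR=O_{\epsilon,\beta}(M^2)$ evaluations, and:*

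1. *on every run, $\sum_m\hat\psi_m(v)\le v(N)$;*
2. *$\mathbb E\hat\psi_m(v)\ge(1-\epsilon)\psi^{\mathrm{geo}}_m(v)-\beta v(N)$;*
3. *for every encoding, with any number of shares,*

$$\mathbb E\sum_{j\in B}\hat\psi_j(v[m\leftarrow h])\le\mathbb E\hat\psi_m(v)+\epsilon\,\mathrm{Sh}_m(v)+\beta v(N).$$

*If $g^v_m\ge\gamma v(N)$ on $[0,1]$ for some $\gamma>0$, then any $R\ge Mk/(\gamma\epsilon)$ gives Parts 2 and 3 for that listing with $\beta=0$.*

The error does not accumulate over shares. Since $P_k$ is concave, sampling noise can only lower a listing's expected payment. The proof is in Appendix D.

### 5.5 Scope of the Strategy Space

We close with three results on Definition 2.2, all proved in Appendix E.

Fix a finite alphabet with at least two letters for an entry $X_m$ of the feature. A *task* is a finitely supported joint law of the target and the features, together with a loss on a finite set of predictions. Its market $v(S)$ is the reduction in Bayes risk from observing $X_S$. A *manipulation* uses private randomness to turn $X_m$ into finitely valued variables $(Z_j)_{j\in B}$ that jointly determine $X_m$. It is *task-independent* if tasks with the same original market always have the same manipulated market.

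**Proposition 5.1.** *Every task-independent manipulation acts as $v\mapsto v[m\leftarrow h]$ for a fixed encoding $h$. Every encoding arises in this way.*

Adding noise of moderate variance is generally not task-independent. For least squares, the gain from doing so is at most logarithmic in the collinearity of the feature.

**Proposition 5.2.** *Let $v(S)$ be the squared norm of the projection of $Y$ onto $\operatorname{span}X_S$ in an inner product space. Suppose $m$ is replaced by listings $Z_j=a_jX_m+W_j$, $j\in B$, where the $W_j$ are arbitrary vectors orthogonal to $Y$ and to all original features. Suppose the variance inflation factor*

$$\kappa=\|X_m\|^2/\operatorname{dist}(X_m,\operatorname{span}X_{N\setminus m})^2$$

*is finite. Then the geometric Shapley values of the new listings sum to at most $(1+\frac14\ln\kappa)\,\psi^{\mathrm{geo}}_m(v)$.*

Finally, an *arbitrary split* of $m$ is any market $v'$ on $(N\setminus m)\cup B$ with $v'(S)=v(S)$ and $v'(S\cup B)=v(S\cup m)$ for all $S\subseteq N\setminus m$.

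**Proposition 5.3.** *Consider a randomized rule that is budget feasible on every run and makes $2^{o(M)}$ evaluations. Suppose that, in expectation, it pays no listing more than its largest marginal contribution, and it distributes at least $c$ in each additive market $u(S)=|S|/M$. Then for every $\epsilon>0$ there is a market of value $1$ in which some seller expects at most $\epsilon$ without splitting and at least $c-\epsilon$ after a suitable split.*

## 6 Conclusion

**Modeling contributions.** A seller who can copy a feature can also encode it, and the shares need not resemble the feature or each other. Encodings describe this freedom in terms of the market's value function alone.

**Technical contributions.** Replacing balance by robustness replaces the arithmetic mean in the Shapley value by the geometric mean. The intermediate power means give a seller's exact best response, the optimal payments at every tolerance, and a sampling algorithm.

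**Future Work.** We leave three questions open. (i) Can the dependence on $1/\epsilon$ in Theorem 5.5 be made polynomial for all profiles? (ii) How much total revenue can a robust rule distribute without Property 3.2? The first part of Theorem 5.4 bounds only individual guarantees. (iii) What is achievable when sellers can also merge, or can influence the revenue collected from the buyer?

## A Means and Profiles

**Lemma A.1** ([9, Chapter VI]). *Let $f,g\ge0$ be continuous on $[0,1]$.*

- *(a) Each $P_k$ is monotone and positively homogeneous, with $P_k(1)=1$. The value $P_k(g)$ is nonincreasing in $k$ and tends to $P_\infty(g)$.*
- *(b) For $a,b\in[0,\infty)$, $P_{a+b}(fg)\le P_a(f)P_b(g)$. Also $P_\infty(fg)=P_\infty(f)P_\infty(g)$.*
- *(c) For $a,b\in(0,\infty)$ and $\theta\in(0,1)$, $P_{\theta a+(1-\theta)b}(g)\le P_a(g)^\theta P_b(g)^{1-\theta}$.*
- *(d) For $k\ge1$, $P_k$ is concave.*

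Part (b) is Hölder's inequality. Part (c) is (b) applied to $g^\theta\cdot g^{1-\theta}$. Part (d) is the reverse Minkowski inequality.

**Lemma A.2.** *For every encoding and every share $j$, we have $g_j^{v[m\leftarrow h]}=g^h_j\,g^v_m$. Moreover $\sum_{j\in B}P_1(g^h_j)=1$.*

*Proof.* The marginal contribution of $j$ to $S\cup T$ is $(h(T\cup j)-h(T))\Delta_m(S)$. When listings are sampled independently at rate $t$, the sets $S$ and $T$ are independent, so the expectation factors. The numbers $P_1(g^h_j)$ are the Shapley values of $h$, which sum to $h(B)=1$. ∎

Call an encoding *symmetric* if $h(T)$ depends only on $|T|$. Its shares are interchangeable in the encoded market.

**Lemma A.3.** *Let $f>0$ be continuous with $\int f=1$, and let $\delta>0$. There is a symmetric encoding $h$ with some number $K$ of shares such that $g^h_j=f_K/K$, where $e^{-\delta}f\le f_K\le e^\delta f$.*

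*Proof.* For $K\ge2$, put

$$C_K=\sum_{s=0}^{K-1}f\Big(\frac s{K-1}\Big),\qquad h(T)=\frac1{C_K}\sum_{s=0}^{|T|-1}f\Big(\frac s{K-1}\Big).$$

This is an encoding, and $C_Kg^h_j$ is the Bernstein polynomial of $f$ of degree $K-1$. These polynomials converge uniformly to $f$, and $C_K/K\to1$. Hence $f_K=Kg^h_j$ converges uniformly to $f$. Since $\min f>0$, any large $K$ works. ∎

The next lemma drives both uniqueness and optimality. A single encoding can multiply the sum of a seller's profiles by about $G/P_1(G)$. Reaching the same shape in $r$ small steps changes the normalization to $P_r(G)$.

**Lemma A.4.** *Let $G>0$ be continuous, let $r\ge1$ be an integer, and let $\delta>0$. There are a symmetric encoding $h$ with $K$ shares and a function $u$ satisfying*

$$e^{-\delta}\,G/P_r(G)\le u\le e^{\delta}\,G/P_r(G)$$

*with the following property. Start from any listing $m_0$ in any market $v_0$. For $\ell=1,\dots,r$, let $v_\ell=v_{\ell-1}[m_{\ell-1}\leftarrow h]$, and let $m_\ell$ be one of the new shares. Then*

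$$g^{v_r}_{m_r}=K^{-r}\,u\,g^{v_0}_{m_0},\tag{1}$$

*and every symmetric $\Lambda$-robust rule satisfies*

$$K\,\psi_{m_\ell}(v_\ell)\le\Lambda\,\psi_{m_{\ell-1}}(v_{\ell-1}),\qquad \ell=1,\dots,r.\tag{2}$$

*Proof.* Apply Lemma A.3 to $f=G^{1/r}/\int G^{1/r}$ with tolerance $\delta/r$, and set $u=f_K^r$. The bounds on $u$ hold because $f^r=G/P_r(G)$. Applying Lemma A.2 $r$ times gives (1). In $v_\ell$, the $K$ newest shares are interchangeable and so are paid equally. Property 3.3 then gives (2). ∎

## B Robustness to Encoding

**Proof of Theorem 5.1.** Write $g=g^v_m$. By Lemmas A.2 and A.1(b),

$$\sum_{j\in B}P_k(g^h_jg)\le\sum_{j\in B}P_1(g^h_j)\,P_{k-1}(g)=P_{k-1}(g).\tag{3}$$

For the reverse inequality, assume $g\not\equiv0$. The encoding of Lemma A.3 earns $KP_k(f_Kg/K)\ge e^{-\delta}P_k(fg)$. So the supremum is at least $P_k(fg)$ for every positive continuous density $f$.

If $k=1$, let $f$ concentrate near a maximizer of $g$. Then $P_1(fg)\to\max g$.

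If $k>1$, take $f$ proportional to $(g+\eta)^{1/(k-1)}$ and let $\eta\downarrow0$. With $A=\int g^{1/(k-1)}$, the function $(fg)^{1/k}$ converges uniformly to $A^{-1/k}g^{1/(k-1)}$. Hence $P_k(fg)\to A^{k-1}=P_{k-1}(g)$. ∎

**Proof of Theorem 5.2.** Again write $g=g^v_m$. For the geometric rule,

$$\sum_jP_\infty(g^h_jg)=P_\infty(g)\sum_jP_\infty(g^h_j)\le P_\infty(g)\sum_jP_1(g^h_j)=P_\infty(g).$$

For $\psi^\Lambda$ and any integer $r\ge1$, inequality (3) gives

$$\sum_j\Psi_\Lambda(g^h_jg)\le\Lambda^r\sum_jP_{r+1}(g^h_jg)\le\Lambda\cdot\Lambda^{r-1}P_r(g).$$

Taking the infimum over $r$ proves $\Lambda$-robustness.

For $\psi^{\mathrm{fin}}$, an encoding with one share changes nothing. With $|B|\ge2$, the new market uses the index $M+|B|-2\ge M$. By Lemma A.1(a) and (3), the shares receive at most $\sum_jP_M(g^h_jg)\le P_{M-1}(g)$.

All three payments lie between $P_\infty(g)$ and $P_1(g)=\mathrm{Sh}_m(v)$. (When $M=1$, the profile is constant.) This gives budget feasibility and the claim about constant marginal contributions. A nonzero profile is a nonzero polynomial, so its logarithm is integrable and $P_\infty(g)>0$. Interchangeable listings have equal profiles, which gives symmetry. Fairness of $\psi^{\mathrm{geo}}$ and $\psi^\Lambda$ follows from Lemma A.1(a). ∎

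## C Optimal Payments and Uniqueness

**Proof of Theorem 5.4.** Put $\delta=\epsilon/2$. Since $\Psi_\Lambda(G)\ge\min G>0$, we can choose $r$ with $\Lambda^{r-1}P_r(G)\le e^\delta\Psi_\Lambda(G)$. Take $h$, $K$ and $u$ from Lemma A.4. Let $v_0$ be the market with a sole seller of value

$$c=e^\delta K^rP_r(G).$$

By (1), $G\le g^{v_r}_{m_r}\le e^{2\delta}G$.

The market $v_1$ consists of $K$ interchangeable listings and has value $c$. Symmetry and budget feasibility give

$$\psi_{m_1}(v_1)\le c/K.\tag{4}$$

Applying (2) for $\ell=2,\dots,r$ yields

$$\psi_{m_r}(v_r)\le\Lambda^{r-1}c/K^r=e^\delta\Lambda^{r-1}P_r(G)\le e^\epsilon\,\Psi_\Lambda(G).$$

This proves the first statement, with $w=v_r$ and $j=m_r$.

Now suppose $\psi$ is fair, and apply the first statement to $G=g^v_m+\eta$ with $\eta>0$. Since $g^w_j\ge g^v_m$, monotonicity gives, for every integer $r\ge1$,

$$\psi_m(v)\le\psi_j(w)\le e^\epsilon\Lambda^{r-1}P_r(g^v_m+\eta).$$

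Let $\epsilon,\eta\downarrow0$, and then take the infimum over $r$. ∎

**Proof of Theorem 5.3.** *Part 1.* The Shapley value is fair and balanced. Conversely, let $\psi$ be fair and balanced, and fix $v$ and $m$. Define a market on $N$ by $w(S)=\sum_{s<|S|}z_m(s)$. Every listing of $w$ has profile $g^v_m$, so each is paid $\psi_m(v)$. Balance gives $\psi_m(v)=w(N)/M=\int g^v_m$.

*Part 2, upper bound.* The proof of Theorem 5.4 used budget feasibility only for (4). For a fair robust rule, (4) follows instead from the sole-seller condition and from (2) with $\ell=1$ and $\Lambda=1$. The same proof therefore gives $\psi_m(v)\le\Psi_1(g^v_m)=P_\infty(g^v_m)$.

*Part 2, lower bound.* Suppose $\Delta_m(\emptyset)>0$ and $\Delta_m(N\setminus m)>0$. Then $g=g^v_m$ is positive on all of $[0,1]$. Apply Lemma A.4 with $G=1/g$, starting from $(v_0,m_0)=(v,m)$. By (1), the profile of $m_r$ is everywhere at least the constant

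$$c'=\frac{e^{-\delta}}{K^rP_r(1/g)}.$$

Comparing with a sole seller of value $c'$, fairness gives $\psi_{m_r}(v_r)\ge c'$. By (2),

$$\psi_m(v)\ge K^r\psi_{m_r}(v_r)\ge\frac{e^{-\delta}}{P_r(1/g)}.$$

As $\delta\downarrow0$ and $r\to\infty$, the right side tends to $1/P_\infty(1/g)=P_\infty(g)$.

*Part 3.* We first check that $\psi^{\mathrm{geo}}$ is continuous. Fix $v$ and $\delta\in(0,1)$. For every market $v'$ close enough to $v$, the nonnegative coefficients of its profile satisfy $(1-\delta)z_m(s)\le z'_m(s)\le z_m(s)+\delta$ for all $s$. Hence

$$(1-\delta)P_\infty(g^v_m)\le P_\infty(g^{v'}_m)\le P_\infty(g^v_m+\delta).$$

Both bounds tend to $P_\infty(g^v_m)$ as $\delta\downarrow0$, the upper one by monotone convergence. With Theorem 5.2, this shows that $\psi^{\mathrm{geo}}$ has all three properties.

By Part 2, any fair robust rule agrees with $\psi^{\mathrm{geo}}$ on the market $S\mapsto v(S)+\delta|S|$. If the rule is continuous, letting $\delta\downarrow0$ shows that it agrees on $v$. ∎

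## D Efficiency

**Proof of Theorem 5.5.** Assume $v(N)>0$, since otherwise all payments vanish. Each ordering requires $M$ evaluations.

*Part 1.* Marginal contributions along an ordering sum to $v(N)$, and $\int b_s=1/M$. Therefore $\sum_mP_k(\hat g_m)\le\sum_m\int\hat g_m=v(N)$.

*Part 2.* Write $g=g^v_m$, $\hat g=\hat g_m$, $p=1/k$ and $\eta=Mv(N)/R$. In a uniform ordering, $m$ has $s$ predecessors with probability $1/M$, and given $s$ they form a uniform set of that size. Thus $\hat g(t)$ is an average of $R$ independent variables in $[0,Mv(N)]$, each with mean $g(t)$. It follows that, pointwise in $t$,

$$\mathbb E\hat g=g,\qquad\mathbb E\hat g^2\le g(g+\eta).$$

Hölder's inequality gives $(\mathbb E\hat g)^{2-p}\le\mathbb E[\hat g^p]\,(\mathbb E\hat g^2)^{1-p}$. Hence

$$\mathbb E[\hat g^p]\ge g(g+\eta)^{p-1}=(g+\eta)^p-\eta(g+\eta)^{p-1}\ge g^p-\eta^p.\tag{5}$$

Let $A=\int g^p$, so that $A^k=P_k(g)$. By Jensen's inequality and (5),

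$$\mathbb E\hat\psi_m\ge\Big(\int\mathbb E[\hat g^p]\Big)^k\ge\max(A-\eta^p,0)^k.$$

If $\eta^p\le\epsilon A/k$, this is at least $(1-\epsilon/k)^kA^k\ge(1-\epsilon)A^k$. Otherwise $A^k<\eta(k/\epsilon)^k\le\beta v(N)$. In both cases,

$$\mathbb E\hat\psi_m(v)\ge(1-\epsilon)P_k(g)-\beta v(N).\tag{6}$$

Part 2 follows because $P_k\ge P_\infty$.

*Part 3.* In the encoded market, each $\hat g_j$ is unbiased, whatever the number of orderings. Concavity of $P_k$ and (3) give

$$\mathbb E\sum_{j\in B}\hat\psi_j\le\sum_{j\in B}P_k(g^h_jg)\le P_{k-1}(g).$$

Put $\theta=1/(k-1)\le\epsilon$, so that $\theta+(1-\theta)k=k-1$. By Lemma A.1(c), the weighted AM–GM inequality, and $P_1\ge P_k$,

$$P_{k-1}(g)\le\theta P_1(g)+(1-\theta)P_k(g)\le\epsilon\,\mathrm{Sh}_m(v)+(1-\epsilon)P_k(g).$$

Combining this with (6) proves Part 3.

*Profiles bounded below.* If $g\ge\gamma v(N)$ and $R\ge Mk/(\gamma\epsilon)$, then $\eta/g\le\epsilon/k$. The first inequality in (5) gives $\mathbb E[\hat g^p]\ge g^p/(1+\epsilon/k)$. Hence $\mathbb E\hat\psi_m\ge e^{-\epsilon}P_k(g)$, which implies (6) with $\beta=0$. ∎

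## E Scope of the Strategy Space

**Proof of Proposition 5.1.** Take a task-independent manipulation, and first consider tasks in which $m$ is the only seller. The market is then a single number $c\ge0$, and the shares in $T$ have some value $\phi_T(c)\in[0,c]$. Multiplying the loss by a positive constant multiplies both numbers by that constant. So $\phi_T(c)=h(T)c$, where $h(T)=\phi_T(1)$. Additional information cannot increase Bayes risk, and all the shares together determine $X_m$. Thus $h$ is an encoding.

Now take any task and any $S\subseteq N\setminus m$. Conditioning on $X_S=x$ gives a single-seller task to which the same manipulation is applied. In that task, $Z_T$ is worth $h(T)$ times as much as $X_m$. Averaging over $x$ shows that $Z_T$ adds $h(T)\Delta_m(S)$ to $v(S)$, as required.

Conversely, let $h$ be an encoding, and identify the alphabet with a cyclic group. Draw $U$ uniformly from $(0,1]$ and set $\mathcal A=\{T:h(T)\ge U\}$. This family is upward closed, contains $B$, and excludes $\emptyset$. As in [3], independently for each minimal $T\in\mathcal A$, give the members of $T$ uniform group elements conditioned to sum to $X_m$. Label every share with $\mathcal A$.

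The label is independent of the data. Given the label, the shares in $T$ determine $X_m$ if $T\in\mathcal A$, and they are independent of the data otherwise. The first event has probability $h(T)$, so the manipulated market is $v[m\leftarrow h]$. ∎

**Proof of Proposition 5.2.** Let $\mathcal W=\operatorname{span}\{W_j:j\in B\}$ and $V_T=\operatorname{span}Z_T$. If $V_T\subseteq\mathcal W$, set $\tau(T)=0$. Otherwise, let $X_m+W_T$ be the element of $V_T\cap(X_m+\mathcal W)$ minimizing $\|W_T\|$, and set $\tau(T)=\|W_T\|^{-2}\in(0,\infty]$. The function $\tau$ is nondecreasing.

In the second case, $V_T$ is spanned by $X_m+W_T$ and $V_T\cap\mathcal W$. The latter subspace is orthogonal to $Y$, to the original features and, by minimality, to $W_T$. It therefore does not affect the projection of $Y$.

Fix $S\subseteq N\setminus m$. Let $E$ be the residual of $X_m$ after projection onto $\operatorname{span}X_S$, and let $\rho=\|E\|^2$. Then $\Delta_m(S)=\langle Y,E\rangle^2/\rho$, and the listings in $T$ add

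$$\frac{\langle Y,E\rangle^2}{\rho+1/\tau(T)}=\Delta_m(S)\int_0^{\tau(T)}\frac{\rho}{(1+x\rho)^2}\,dx\tag{7}$$

to $v(S)$. Here $\rho$ lies in an interval $[\rho_0,\rho_1]$ that does not depend on $S$, with $\rho_1/\rho_0=\kappa$. Define

$$H(\tau)=\int_0^\tau\max_{\rho\in[\rho_0,\rho_1]}\frac{\rho}{(1+x\rho)^2}\,dx.$$

The maximizer is the point of $[\rho_0,\rho_1]$ nearest to $1/x$. The ranges $x\le1/\rho_1$ and $x\ge1/\rho_0$ each contribute $1/2$ to $H(\infty)$. Between them the integrand is $1/(4x)$. Hence $H(\infty)=1+\frac14\ln\kappa$.

The function $w=H\circ\tau$ is a market on $B$. By (7), the marginal contribution of $j$ to $S\cup T$ is at most $(w(T\cup j)-w(T))\Delta_m(S)$. So the profile of $j$ is at most $g^w_jg^v_m$, and the total payment is at most

$$\sum_jP_1(g^w_j)\,P_\infty(g^v_m)=w(B)\,\psi^{\mathrm{geo}}_m(v)\le H(\infty)\,\psi^{\mathrm{geo}}_m(v).\qquad∎$$

**Proof of Proposition 5.3.** We hide a partition, following the method of [8]. Assume $\epsilon<1$ and put $\delta=\epsilon/2$. Among $n$ listings, choose a uniformly random set $A$ of size $a=\lceil\delta n\rceil$, and let $B$ be its complement. With $y(S)=|S\cap A|/a$, define

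$$w_A(S)=\operatorname{median}\{\,y(S)-\delta,\ |S|/n,\ y(S)+\delta\,\}.$$

A median of nondecreasing functions is nondecreasing. Also $w_A(\emptyset)=0$ and $w_A(A\cup B)=1$, so $w_A$ is a market of value $1$.

Let $v_A$ be obtained by merging $B$ into one listing $m$. Then $w_A$ is a split of $m$ in $v_A$. Adding $B$ to a set does not change $y$, so every marginal contribution of $m$ is at most $2\delta=\epsilon$. The seller therefore expects at most $\epsilon$ in $v_A$.

For each fixed $S$, Hoeffding's inequality for sampling without replacement [11] gives

$$\Pr_A\big[w_A(S)\ne|S|/n\big]=\Pr_A\big[\,\big|y(S)-|S|/n\big|>\delta\,\big]\le2e^{-2\delta^2a}.$$

Fix the rule's random bits and run it on the additive market $u(S)=|S|/n$. The $2^{o(n)}$ sets it evaluates do not depend on $A$. By a union bound, with probability $1-o(1)$ the run on $w_A$ sees the same values and makes the same payments.

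In $u$, the payments are independent of $A$, so $B$ receives at least $(1-a/n)c$ in expectation. Total payments lie in $[0,1]$, and in particular $c\le1$. The expected payment to $B$ in $w_A$, averaged over $A$, is therefore at least $c-a/n-o(1)$. For large $n$ this exceeds $c-\epsilon$, so some choice of $A$ has the required property. ∎
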